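# Fractional Cover Bounds for Completing a Tensor Coupled on Overlapping Groups of Modes

Claude

*Autonomous unpublished manuscript*

**A side tensor that shares a group of modes with a target tensor carries information about the slices of the target along that group. We ask how many random entries are needed to complete the target when several such groups overlap. We assume that the side information is given and that entries are drawn from a product distribution. Suppose that the slices along group $j$ can be learned at sample size $m_j$, as measured by the index of resolvability, and let $M=\prod_j m_j^{w_j}$ for a fractional cover $w$ of the modes. We prove that $M^{1+\delta}$ entries suffice to learn the whole tensor, with the error multiplied by a constant that depends only on $\delta>0$, the order, and the number of groups. The slice models may be arbitrary, although the estimator need not be efficient. When the slices lie in known subspaces, we obtain a sharp inequality without $\delta$. It gives exact recovery in polynomial time from $O(M\log M)$ entries, where $m_j$ is now rank times coherence. We also give a polynomial-time estimator for bounded noisy entries and approximately shared subspaces. Worst-case lower bounds show that the fractional cover exponent is optimal for every pattern of groups.**

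## 1 Introduction

Coupled tensor completion fills in a partially observed tensor with the help of other tensors that share some of its modes (Acar, Kolda, & Dunlavy, 2011). Wimalawarne, Yamada, and Mamitsuka (2020) developed scaled coupled norms for this task and allowed the coupling to involve several modes at once. They used such a coupling to restore a video from a second, fully observed video. Their risk bounds cover coupling on a single mode, and they left exact recovery as an open problem.

Coupling on several modes raises a question that coupling on single modes does not. A tensor indexed by customers, products, and times may share the first two modes with one side tensor, the last two with another, and the first and last with a third. The couplings then overlap, and it is unclear how their benefits combine. If each side tensor supplies an incoherent subspace of dimension $r$, standard arguments give recovery from about $r^2$ entries and make no use of the third side tensor. We show that the worst-case answer is $r^{3/2}$, up to a logarithm.

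In this letter, we answer the question for every pattern of groups, assuming given side information and a product sampling distribution. Our main result does not require low rank or linearity. It says that sample sizes obey, up to an arbitrarily small loss in the exponent, the inequality that Loomis and Whitney (1949) and Shearer (Chung, Graham, Frankl, & Shearer, 1986) proved for sizes of sets (theorem 1). For linear models we remove the loss and obtain an exact recovery bound (theorem 2). We then treat bounded noise and approximate sharing in polynomial time (theorem 3) and give lower bounds (theorem 4).

We use the following notation. A $K$-mode tensor is a function $\mathcal X$ on a finite set $\Omega=\Omega_1\times\dots\times\Omega_K$. Positions are sampled independently from $\mu=\mu_1\times\dots\times\mu_K$, where every position has positive probability, and $\|\mathcal X\|^2=\mathbb E_\mu\mathcal X^2$. For $S\subseteq[K]$, an *$S$-slice* is a set $\sigma$ of positions obtained by fixing the indexes outside $S$. It carries the measure $\prod_{k\in S}\mu_k$, and $\mathbb E_\sigma$ averages over the fixed indexes. The restrictions $\mathcal X|_\sigma$ are the columns of the unfolding $X_{(S)}$.

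The coupled groups are $S_1,\dots,S_J$, and their union is $[K]$. A *fractional cover* is a vector $w\ge0$ such that
$$\sum_{j:\,k\in S_j}w_j\ge1\quad\text{for every mode }k.$$
It is an *integer cover* if all its weights are 0 or 1. Logarithms are natural.

## 2 A Short Review on Coupling and Fractional Covers

Coupled norms penalize the trace norm of a concatenation $[X_{(S)};Y_{(S)}]$, which encourages the unfoldings of the target $\mathcal X$ and a side tensor $\mathcal Y$ to share a column space (Wimalawarne, Yamada, & Mamitsuka, 2018, 2020). If $\mathcal Y_j$ is fully observed, it supplies the column space $U_j$ of $Y_{j(S_j)}$. Under exact sharing, $\mathcal X$ belongs to the *join*
$$V=\{\mathcal W:\ \mathcal W|_\sigma\in U_j\text{ for every }j\text{ and every }S_j\text{-slice }\sigma\}.\tag{2.1}$$
Completion with known subspaces has been analyzed when each subspace belongs to one mode (Xu, Jin, & Zhou, 2013; Budzinskiy & Zamarashkin, 2020). The join is then an ordinary tensor product. Yu and Xi (2022) and Li and Ng (2026) give further results on completion with side information.

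Fractional covers govern joins of database relations. If relations on the groups $S_j$ have sizes $r_j$, their join has size at most $\prod_jr_j^{w_j}$ (Atserias, Grohe, & Marx, 2013). The corresponding bound $\dim V\le\prod_j(\dim U_j)^{w_j}$ follows from the quantum form of Shearer's inequality (Berta, Sutter, & Walter, 2023). However, a space of small dimension may still require many random entries, so this is not a completion guarantee.

## 3 Limitations of Existing Analyses

**3.1 Dependence on the Mode Dimensions.** The bounds of Wimalawarne et al. (2020) contain operator norms of random unfoldings, which grow polynomially with the mode dimensions. They therefore cannot show that side tensors make the sample size independent of these dimensions.

**3.2 Coherence Gives Integer Covers.** For a nonzero space $U$ of real arrays, let
$$\nu(U)=\max_{0\ne f\in U}\ \max_x\ f(x)^2/\|f\|^2 .$$
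Under uniform sampling, this is the dimension times the coherence of Candès and Recht (2009). Matrix concentration recovers the elements of $V$ from about $\nu(V)$ entries.

For $\mathcal X\in V$, each squared entry is at most $\nu(U_j)$ times the mean square on its $S_j$-slice. Applying this to one group after another gives $\nu(V)\le\prod_j\nu(U_j)^{w_j}$ for integer covers.

This inequality is false for fractional covers. Take the three pairs of three modes, and mark a set of measure $p\le1/2$ in each mode. Let $\mathcal X$ equal $0,1,0,p^{-1/2}$ at positions with $0,1,2,3$ marked indexes, respectively. Listed in the same way, its slices are $(0,1,0)$ and $(1,0,p^{-1/2})$. They have disjoint supports and span a space $U$ with $\nu(U)\le4/p$. But $\|\mathcal X\|^2\le4p$, so $\nu(V)\ge1/(4p^2)$. Thus the exponent $3/2$ cannot be obtained by bounding the coherence of the join.

## 4 Proposed Methods

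**4.1 Coupling through Priors on Slices.** Let entries take values in a set $\mathcal A$. Let $\ell:\mathcal A^2\to[0,1]$ be a symmetric loss with $\ell(a,a)=0$ and
$$\ell(a,c)\le2\ell(a,b)+2\ell(b,c).\tag{4.1}$$
Examples are the 0–1 loss and the squared loss $(a-b)^2/4$ on $[-1,1]$. For two arrays, $\ell$ denotes the average loss over positions.

A *prior* is a finitely supported distribution on arrays. For real $m>0$, define
$$R_m(\pi,\mathcal X)=-\frac1m\log\mathbb E_{G\sim\pi}e^{-m\ell(G,\mathcal X)}=\min_Q\Big\{\mathbb E_{G\sim Q}\,\ell(G,\mathcal X)+\frac{\mathrm{KL}(Q\|\pi)}m\Big\}.\tag{4.2}$$
The equality is the Gibbs variational principle, and we call the minimizer $Q$ the *posterior*. The quantity $R_m$ is a form of the index of resolvability (Barron & Cover, 1991). Its meaning is given by the following standard fact (see Catoni, 2004), which we prove in appendix A.

**Lemma 1.** *Given $\pi$ and $m$ random entries of $\mathcal X$, exponential weighting returns $\hat{\mathcal X}$ with $\mathbb E\,\ell(\hat{\mathcal X},\mathcal X)\le2R_m(\pi,\mathcal X)$. For the squared loss, this also holds for independent noisy responses in $[-1,1]$ with conditional mean $\mathcal X(x)$.*

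We represent side information by a prior $\pi_{j,\sigma}$ for each $S_j$-slice $\sigma$. The priors may differ between slices and need not be consistent with each other. For example, a prior that is uniform on $e^h$ candidates has $R_m\le\varepsilon+h/m$ whenever one candidate has loss at most $\varepsilon$. The candidates may come from a subspace, a sparse dictionary, or a nonlinear model fitted to a side tensor.

Our method merges the slice priors into one prior on tensors, as described in appendix B, and then applies lemma 1.

**4.2 Exact Sharing.** For the model in equation 2.1, we solve the linear system that asks for an element of $V$ agreeing with the observations. This is a limit of scaled coupled norm minimization. For $\gamma_j>0$ and a weight $\lambda>0$ on the side tensors, consider
$$\min_{\mathcal W}\ \sum_j\gamma_j\big\|[W_{(S_j)};\lambda Y_{j(S_j)}]\big\|_{\rm tr}\quad\text{subject to }\mathcal W=\mathcal X\text{ on the sample}.\tag{4.3}$$
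We will show that its solutions converge to $\mathcal X$ as $\lambda\to\infty$ whenever the linear system has a unique solution.

**4.3 Approximate Sharing.** Let $P_j$ project every $S_j$-slice onto $U_j$, orthogonally in $L^2(\mu)$, and set
$$H=\sum_jw_j(I-P_j).\tag{4.4}$$
We fit the observations by least squares over the span of the eigenvectors of $H$ with eigenvalues at most $1/\log|\Omega|$. We then clip the entries to $[-1,1]$.

The weights can be chosen by the linear program that minimizes $\sum_jw_j\log\dim U_j$ over fractional covers, so no cross-validation is involved. This method and the linear system of section 4.2 take time polynomial in $|\Omega|$, $J$, and the sample size.

## 5 Theoretical Analysis

Throughout this section, $w$ is any fractional cover.

**5.1 Arbitrary Models for the Slices.** The following theorem is our main result.

**Theorem 1.** *For every $K$, $J$, and $\delta>0$, there is a constant $C=C(K,J,\delta)\ge1$ with the following property. Let $m_1,\dots,m_J\ge1$ and $M=\prod_jm_j^{w_j}$. For any slice priors $\pi_{j,\sigma}$, there is a prior $\pi$ on tensors such that, for every tensor $\mathcal X$ and every $m\ge M^{1+\delta}$,*
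$$R_m(\pi,\mathcal X)\le C\sum_{j=1}^J\mathbb E_\sigma\,R_{m_j}(\pi_{j,\sigma},\mathcal X|_\sigma).\tag{5.1}$$

The constant does not depend on the mode dimensions, the set of values, or the priors. There is no assumption on $\mathcal X$. If the side information fits only approximately, or fails on some slices, the right-hand side accounts for it. For fixed $K$ and $J$, the proof also allows $\delta$ to decrease with $M$ so that both $C$ and $M^\delta$ are $M^{o(1)}$.

The theorem also applies to estimators that are not defined through priors.

**Corollary 1.** *Let $|\mathcal A|=q\ge2$ and $0<\varepsilon\le1/2$. Suppose each $S_j$-slice has an estimator that uses $s_j\ge1$ noiseless random entries of that slice. Then there is an estimator that uses*
$$\Big\lceil\prod_j\big(s_j\varepsilon^{-1}\log q\big)^{(1+\delta)w_j}\Big\rceil$$
*noiseless random entries of the tensor, with the following guarantee. If, for each $j$, the slice estimators have expected loss at most $\varepsilon$ on average over the $S_j$-slices of $\mathcal X$, then its expected loss on $\mathcal X$ is at most $4CJ\varepsilon$.*

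When the dimensions are large and sampling is uniform, most slices contain no observation at all. The corollary therefore cannot be obtained by running the slice estimators on the data.

**5.2 Exact Recovery.** For a linear space $V$ of arrays, let $\operatorname{supp}V$ be the set of positions at which some element is nonzero. Define the *density*
$$\kappa(V)=\max_{0\ne V'\subseteq V}\frac{\dim V'}{\mu(\operatorname{supp}V')},\qquad\kappa(0)=0,$$
where $V'$ ranges over subspaces. A set of positions *determines* $V$ if only the zero element vanishes on it. The next lemma shows that density equals the sample complexity of exact recovery up to a logarithm. Its sampling statement is a version of a known fact about matroids (Karger, 1998).

**Lemma 2.** *Let $V\ne0$. The probability that $m$ random positions determine $V$ is at least $1-e^{-m/\kappa(V)}\dim V$ and at most $m/\kappa(V)$. Moreover, $\dim V\le\kappa(V)$, and $\kappa(V)\le\nu(V)$ over the reals.*

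Unlike coherence, density satisfies the fractional cover inequality.

**Theorem 2.** *Let $V$ be a linear space of tensors over any field, and let $\kappa_j\ge1$. If $\kappa(V|_\sigma)\le\kappa_j$ for every $j$ and every $S_j$-slice $\sigma$, then*
$$\kappa(V)\le\prod_j\kappa_j^{w_j}.$$

Here $V|_\sigma$ is the space of restrictions to $\sigma$, which may vary from slice to slice.

**Corollary 2.** *Let $V$ be the join of nonzero side subspaces $U_j$, let $M=\prod_j\nu(U_j)^{w_j}$, and let $0<\alpha<1$. With probability at least $1-\alpha$, a sample of $m\ge M\log(M/\alpha)$ positions determines $V$. On this event, for every $\mathcal X\in V$ and all $\gamma_j>0$, the solutions of problem 4.3 converge to $\mathcal X$ as $\lambda\to\infty$.*

**5.3 Noise and Approximate Sharing.** For bounded tensors, estimation in mean square needs no coherence assumption.

**Theorem 3.** *Let $|\Omega|\ge3$ and $1\le\dim U_j\le r_j$. Suppose we observe $m$ independent random positions with responses in $[-1,1]$ and conditional mean $\mathcal X(x)$. The estimator of section 4.3 satisfies*
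$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|^2\le c\,\frac{1+\log m}{m}\prod_j(2r_j)^{w_j}+8\log|\Omega|\sum_jw_j\|\mathcal X-P_j\mathcal X\|^2,$$
*where $c$ is an absolute constant.*

The subspaces may be estimated from independent, incomplete side tensors. Their errors then enter through the second term.

**5.4 Lower Bounds.** Given $r_j\ge1$, let $M^*$ be the minimum of $\prod_jr_j^{w_j}$ over fractional covers. An optimal cover of least total weight has $\sum_jw_j\le K$, since each of its groups of positive weight contains a mode whose constraint is tight. Hence multiplying all $r_j$ by a constant changes $M^*$ by at most a constant for fixed $K$.

**Theorem 4.** *There are positive integers $t_k$ with $D=\prod_kt_k\ge2^{-K}M^*$ such that the following holds whenever $\mu$ is uniform and $t_k$ divides $|\Omega_k|$. There are subspaces with $\dim U_j=\nu(U_j)\le r_j$ whose join $V$ has these properties.*

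*(a) A sample determines $V$ only if it meets each of $D$ disjoint sets of measure $1/D$.*

*(b) Every estimator that uses at most $D/2$ noiseless entries has expected 0–1 loss at least $1/4$ on some $\pm1$ tensor in $V$.*

*(c) In the setting of theorem 3, every estimator has worst-case risk at least $\min(1,D/m)/12$ over tensors in $V$ with entries in $[-1,1]$.*

By part a and the coupon collector theorem, corollary 2 with an optimal cover is tight up to a factor depending on $K$, including its logarithm. Part c shows that the first term of theorem 3 is tight up to such a factor and $\log m$.

For theorem 1, take uniform priors on the $\pm1$ elements of $U_j$ and set $m_j=8CJr_j$. The right-hand side of equation 5.1 is then below $1/8$ on every $\pm1$ tensor in $V$. By lemma 1 and part b, that equation can hold only if $m>D/2$. Thus no choice of the constant $C$ permits a sample size of smaller order than the optimal $M$.

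## 6 Examples

Table 1 compares the two kinds of covers when $\nu(U_j)\le r$ for all $j$.

Table 1: Sample Sizes for Exact Recovery, Omitting Logarithms.

| Coupled groups | Integer cover (section 3.2) | Corollary 2 |
|---|---|---|
| $J$ disjoint groups | $r^J$ | $r^J$ |
| The three pairs of three modes | $r^2$ | $r^{3/2}$ |
| All groups of $K-1$ modes | $r^2$ | $r^{K/(K-1)}$ |
| All groups of $s$ modes | $r^{\lceil K/s\rceil}$ | $r^{K/s}$ |
| Parity groups, $K=2^t-1$ | $r^t$ | at most $r^2$ |

In the last row, the modes are the nonzero vectors $k\in\mathbb F_2^t$, and each nonzero $a$ defines the group $\{k:\langle a,k\rangle=1\}$. The weights $2^{1-t}$ form a fractional cover of total weight below 2. The vectors $a$ in an integer cover must span $\mathbb F_2^t$. The improvement in the exponent is therefore unbounded as the order grows.

## 7 Conclusion

We have shown that, with given side information and product sampling, fractional covers determine the worst-case sample exponent for a tensor coupled on overlapping groups of modes. For linear models the underlying inequality holds with constant one.

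Some assumption on sampling is necessary. If a matrix is sampled only on its diagonal, each row and column has one relevant entry, while the diagonal can hold arbitrarily many unrelated values. We do not know whether $M^\delta$ in theorem 1 can be replaced by a power of $\log M$, and we make no efficiency claim for its estimator. Corollary 2 is a noiseless statement, and theorem 3 uses a different estimator to handle noise.

## Appendix A: Exponential Weighting

We use three properties of $R_m$.

- **(R1)** $R_m$ is nonincreasing in $m$, and $R_{m/c}\le cR_m$ for $c\ge1$.
- **(R2)** $R_m(\pi,\mathcal X)\le2R_m(\pi,\mathcal X')+2\ell(\mathcal X',\mathcal X)$.
- **(R3)** If $m\le1$, then $\mathbb E_\pi\ell(G,\mathcal X)\le2R_m(\pi,\mathcal X)$.

The first two follow from equations 4.1 and 4.2. The third follows from $R_m\ge R_1\ge1-\mathbb E_\pi e^{-\ell}\ge\mathbb E_\pi\ell/2$.

Given functions $f_1,\dots,f_a$ and $\eta>0$, let $\pi^t(G)\propto\pi(G)\exp(-\eta\sum_{s<t}f_s(G))$. The normalizing constants telescope, so for every $Q$,
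$$\sum_{t=1}^a-\frac1\eta\log\mathbb E_{\pi^t}e^{-\eta f_t}=-\frac1\eta\log\mathbb E_\pi e^{-\eta\sum_tf_t}\le\sum_{t=1}^a\mathbb E_Qf_t+\frac{\mathrm{KL}(Q\|\pi)}\eta.\tag{A.1}$$

**Proof of Lemma 1.** For observations $(x_t,y_t)$, take $f_t(G)=\ell(G(x_t),y_t)$ and $a=m$. Let $Q$ be the posterior for $R_m(\pi,\mathcal X)$. The distribution $\pi^t$ is independent of $(x_t,y_t)$.

Without noise, take $\eta=1$ and draw $\hat{\mathcal X}$ from $\pi^t$ for a uniformly random $t$. As in (R3), the $t$th term on the left of equation A.1 is at least $\mathbb E_{\pi^t}f_t/2$. Taking expectations and dividing by $m$ proves the claim.

With noise, take $\eta=1/2$ and let $\bar G_t$ be the mean of $\pi^t$. The function $u\mapsto e^{-(u-y)^2/8}$ is concave for $|u-y|\le2$, so the $t$th term is at least $f_t(\bar G_t)$. For fixed $G$, the expectation of $f_t(G)$ is $\ell(G,\mathcal X)$ plus a constant independent of $G$. Hence
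$$\frac1m\sum_t\mathbb E\,\ell(\bar G_t,\mathcal X)\le\mathbb E_Q\ell(G,\mathcal X)+\frac{2\,\mathrm{KL}(Q\|\pi)}m.$$
By convexity, $\hat{\mathcal X}=m^{-1}\sum_t\bar G_t$ satisfies the same bound. $\square$

## Appendix B: Merging the Priors

We remove one mode at a time, as in the analysis of optimal join algorithms (Ngo, Porat, Ré, & Rudra, 2018). Call the subtensor at a fixed first index a *row*. After $a$ random rows have been described approximately, the part of an $S_j$-slice in a fresh row needs sample size only $m_j/a$, provided that $1\in S_j$. This step is related to the pinning argument of Montanari (2008). The cover condition and induction then give sample size about $M/a$ for the whole fresh row, which makes further rows cheaper to describe.

**Proof of Theorem 1.** Write $E_j=\mathbb E_\sigma R_{m_j}(\pi_{j,\sigma},\mathcal X|_\sigma)$ and $E=\sum_jE_j$. Fix positive integers $B$ and $L$. We prove the following claim by induction on $K\ge0$.

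*Claim. Allow empty groups and arbitrary $m_j>0$. Suppose that $w$ is a fractional cover with $\sum_jw_j\ge1$ and that $M\le B^L$. Then there is a prior $\pi$, not depending on $\mathcal X$, such that $R_{B^KM}(\pi,\mathcal X)\le C_KE$ for all $\mathcal X$, where*
$$C_0=2,\qquad C_K=3(10JC_{K-1})^{K+L}.$$

If some $m_j\le1$, let $\pi$ draw the $S_j$-slices independently from their priors. By (R3), $\mathbb E_\pi\ell(G,\mathcal X)\le2E_j$. Taking $Q=\pi$ in equation 4.2 proves the claim.

We may therefore assume that all $m_j>1$. If $K=0$, the tensor is a single entry. Since $M\ge\min_jm_j$, the prior with the smallest $m_j$ proves the claim by (R1).

Now let $K\ge1$. For $x\in\Omega_1$, write $\mathcal X_x$ for row $x$. If $1\in S_j$ and $\sigma$ is an $S_j$-slice, write $\sigma_x$ for its intersection with that row. These intersections are exactly the $(S_j\setminus\{1\})$-slices of the row. Put
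$$T=K+L-1,\qquad n_i=B^{K-1-i}M\quad(0\le i\le T),$$
so that $n_T\le1$. For a fixed $\mathcal X$, we construct random priors $\Pi_i(x)$ for all rows and track
$$e_i=\mathbb E\ \mathbb E_{x\sim\mu_1}R_{n_i}(\Pi_i(x),\mathcal X_x).$$

*Step 1: Initialization.* Apply the induction hypothesis in each row $x$, with groups $S_j\setminus\{1\}$ and the same weights and sample sizes. If $1\in S_j$, use the marginal of $\pi_{j,\sigma}$ on $\sigma_x$. Otherwise, use the original priors of the slices in that row. Call the result $\Pi_0(x)$.

Taking the marginal of a posterior does not increase its divergence from the corresponding prior. Averaging its loss over $x$ gives its loss on $\sigma$. Therefore $e_0\le C_{K-1}E$.

*Step 2: Constructing $\Pi_{i+1}$.* Let $a=B^{i+1}$. Independently for $t=1,\dots,a$, draw $x_t\sim\mu_1$ and then draw a row $A_t$ from the posterior $Q_t$ for $R_{n_i}(\Pi_i(x_t),\mathcal X_{x_t})$. By equation 4.2,
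$$\mathbb E\,\ell(A_t,\mathcal X_{x_t})\le e_i,\qquad\sum_{t=1}^a\mathbb E\,\mathrm{KL}(Q_t\|\Pi_i(x_t))\le an_ie_i=B^KMe_i.\tag{B.1}$$
For each $j$ with $1\in S_j$ and each $S_j$-slice $\sigma$, define
$$\pi^t_{j,\sigma}(G)\propto\pi_{j,\sigma}(G)\exp\Big(-\frac{m_j}a\sum_{s<t}\ell\big(G|_{\sigma_{x_s}},A_s|_{\sigma_{x_s}}\big)\Big).$$

Draw $\tau$ uniformly from $\{1,\dots,a\}$, and apply the induction hypothesis again in each row $x$. If $1\in S_j$, use the marginal of $\pi^\tau_{j,\sigma}$ on $\sigma_x$ with sample size $m_j/a$. For the other groups, keep the original priors and sample sizes. Because mode 1 is covered, the weighted product of these sample sizes is
$$M\,a^{-\sum_{j:1\in S_j}w_j}\le M/a\le B^L.$$
Call the resulting prior $\Pi_{i+1}(x)$. By (R1), its guarantee holds at sample size $B^{K-1}M/a=n_{i+1}$.

*Step 3: Bounding $e_{i+1}$.* Fix $j$ with $1\in S_j$. Apply equation A.1 with $\eta=m_j/a$, taking $Q$ to be the posterior for $R_{m_j}(\pi_{j,\sigma},\mathcal X|_\sigma)$. Dividing by $a$ gives
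$$\frac1a\sum_tR_{m_j/a}\big(\pi^t_{j,\sigma}|_{\sigma_{x_t}},A_t|_{\sigma_{x_t}}\big)\le\frac{\mathrm{KL}(Q\|\pi_{j,\sigma})}{m_j}+\frac1a\sum_t\mathbb E_Q\,\ell\big(G|_{\sigma_{x_t}},A_t|_{\sigma_{x_t}}\big).$$
Insert $\mathcal X$ into the last loss using equation 4.1, and average over $\sigma$ and all random choices. The distribution $Q$ does not depend on these choices. Hence equation B.1 bounds the averaged right-hand side by $2E_j+2e_i$.

By (R2), replacing $A_t$ by $\mathcal X$ on the left gives the bound $4E_j+6e_i$. Since $\pi^t_{j,\sigma}$ is independent of $x_t$, we can then replace $x_t$ by a fresh index:
$$\mathbb E\ \mathbb E_{x\sim\mu_1}\mathbb E_\sigma\,R_{m_j/a}\big(\pi^\tau_{j,\sigma}|_{\sigma_x},\mathcal X|_{\sigma_x}\big)\le4E_j+6e_i.$$
Each group without mode 1 contributes $E_j$ after averaging over rows. The induction hypothesis therefore gives
$$e_{i+1}\le C_{K-1}(4E+6Je_i),\qquad\text{and so}\qquad e_i\le(10JC_{K-1})^{i+1}E.\tag{B.2}$$

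*Step 4: The prior on tensors.* Output a tensor by drawing each row $x$ independently from $\Pi_T(x)$. Let $Q^*$ be its law, including all earlier randomness. By (R3), its expected loss is at most $2e_T$.

Now run the same process with one change: draw each $A_t$ from $\Pi_i(x_t)$ instead of $Q_t$. Let $\pi$ be the law of this output. In both processes, $\Pi_i$ is the same function of the earlier indexes, rows $A_t$, and values of $\tau$. The second process never uses $\mathcal X$ and has finitely many histories, so $\pi$ is a prior that does not depend on $\mathcal X$.

The chain rule for divergence, data processing, and equation B.1 give $\mathrm{KL}(Q^*\|\pi)\le B^KM\sum_{i<T}e_i$. By equation B.2,
$$R_{B^KM}(\pi,\mathcal X)\le2e_T+\sum_{i<T}e_i\le3(10JC_{K-1})^{T+1}E=C_KE.$$
This proves the claim.

To obtain the theorem, take $L=\lceil K/\delta\rceil$ and $B=\lceil M^{1/L}\rceil$. Then $B^KM\le2^KM^{1+\delta}$, and (R1) gives equation 5.1 with $C=2^KC_K$. For fixed $K$ and $J$ we have $\log C_K=O(L^K)$, so the choice $L=\lceil(\log M)^{1/(K+1)}\rceil$ makes both losses $M^{o(1)}$. $\square$

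**Proof of Corollary 1.** We convert estimators into priors by guessing their data, following Benedek and Itai (1991). Let $\pi_{j,\sigma}$ be the law of the slice estimator's output on $s_j$ random positions with independent uniform values in $\mathcal A$. On inconsistent data, define the output arbitrarily. Let $Q$ be the law of its output on the true values.

Data processing gives $\mathrm{KL}(Q\|\pi_{j,\sigma})\le s_j\log q$. Thus $m_j=s_j\varepsilon^{-1}\log q\ge1$ gives $E_j\le2\varepsilon$. Theorem 1 and lemma 1 complete the proof. $\square$

## Appendix C: Exact Recovery

**Proof of Lemma 2.** Write $\kappa=\kappa(V)$, and let $V_t$ be the subspace vanishing at the first $t$ sampled positions. The next position lowers its dimension by one with probability $\mu(\operatorname{supp}V_t)\ge\dim V_t/\kappa$. Hence
$$\Pr(V_m\ne0)\le\mathbb E\dim V_m\le e^{-m/\kappa}\dim V.$$
Conversely, let $V'$ attain the maximum that defines $\kappa$. A determining sample has at least $\dim V'$ positions in $\operatorname{supp}V'$. By Markov's inequality, this has probability at most $m/\kappa$.

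Taking $V'=V$ in the definition gives $\dim V\le\kappa$. Finally, for an orthonormal basis $f_i$ of a real subspace $V'\subseteq V$, the function $\sum_if_i^2$ is at most $\nu(V)$ and vanishes outside $\operatorname{supp}V'$. Its mean is $\dim V'$, which proves $\kappa\le\nu(V)$. $\square$

An *information set* of $V$ is a determining set of exactly $\dim V$ positions. The next lemma is the fractional form of the base packing theorem of Edmonds (1965).

**Lemma 3.** *The density $\kappa(V)$ is the least $c$ for which some random information set $I$ satisfies $\Pr(x\in I)\le c\mu(x)$ for all $x$. Consequently, $\kappa(V\otimes V')\le\kappa(V)\kappa(V')$ under the product measure.*

**Proof.** Every information set meets the support of a $d$-dimensional subspace in at least $d$ positions. Taking expectations gives $c\ge\kappa(V)$.

For the converse, take a function $f\ge0$ and choose $I$ greedily in increasing order of $f$. The size of $I\cap\{f>s\}$ is the dimension of the subspace vanishing on $\{f\le s\}$. It is therefore at most $\kappa(V)\mu(f>s)$. Integrating over $s\ge0$ gives $\sum_{x\in I}f(x)\le\kappa(V)\mathbb E_\mu f$. The minimax theorem now gives the required distribution.

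The last assertion follows because a product of information sets is an information set of the tensor product, and the two sets can be drawn independently. $\square$

Randriambololona (2019) proves a related tensor product theorem for codes. Theorem 2 allows overlapping groups and subspaces that vary between slices.

**Proof of Theorem 2.** *Step 1: Reduction to a finite field.* Represent $V$ as the row space of a matrix with columns indexed by $\Omega$. Then
$$\kappa(V)=\max_{A\ne\emptyset}\frac{\operatorname{rank}(\Omega)-\operatorname{rank}(\Omega\setminus A)}{\mu(A)},$$
and similarly for each slice. The statement thus depends only on which minors vanish.

Consider the ring generated by the matrix entries and the inverses of the nonzero minors. It is finitely generated, so its quotient by a maximal ideal is a finite field. Passing to this quotient preserves which minors vanish (Rado, 1957). We may therefore work over $\mathbb F_q$.

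*Step 2: A bound with a loss.* Subspaces inherit the hypothesis. We may thus assume that $V\ne0$ and $\kappa:=\kappa(V)=D/\mu(A)$, where $D=\dim V$ and $A=\operatorname{supp}V$.

Apply theorem 1 with the 0–1 loss, the uniform priors on $V|_\sigma$, and $m_j=4CJ\kappa_j\log q$. The dimension of $V|_\sigma$ is at most $\kappa_j$ times the measure of $A$ within $\sigma$. For every $\mathcal X\in V$, taking $Q$ to be the point mass at $\mathcal X|_\sigma$ gives
$$E_j\le\frac{\log q}{m_j}\,\mathbb E_\sigma\dim V|_\sigma\le\frac{\mu(A)}{4CJ}.$$
We obtain a prior $\pi$ such that, with $m=\prod_jm_j^{(1+\delta)w_j}$,
$$R_m(\pi,\mathcal X)\le\mu(A)/4\quad\text{for all }\mathcal X\in V.\tag{C.1}$$

Let $I$ be the random information set of lemma 3. For every tensor $G$,
$$\kappa\,\ell(G,\mathcal X)\ge\mathbb E_I\,|\{x\in I:G(x)\ne\mathcal X(x)\}|.$$
If $\mathcal X$ is uniform on $V$, its entries on any information set are independent and uniform. Jensen's inequality gives
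$$\mathbb E_{\mathcal X}\,e^{-\kappa\ell(G,\mathcal X)}\le\Big(\frac{1+(q-1)e^{-1}}q\Big)^D\le e^{-D/3}.$$
Averaging over $G\sim\pi$ shows that some $\mathcal X\in V$ has $R_\kappa(\pi,\mathcal X)\ge D/(3\kappa)=\mu(A)/3$. By (R1) and equation C.1, we have $\kappa<m$. Thus
$$\kappa(V)\le C'\Big(\prod_j\kappa_j^{w_j}\Big)^{1+\delta},\tag{C.2}$$
where $C'$ depends only on $K,J,\delta,q,$ and $w$.

*Step 3: Removing the loss.* Regard $V^{\otimes p}$ as a space of $K$-mode tensors on $\prod_k\Omega_k^p$. Each of its slice spaces is a tensor product of $p$ slice spaces of $V$, so it has density at most $\kappa_j^p$ by lemma 3. The density of $V^{\otimes p}$ is at least $D^p/\mu(A)^p=\kappa^p$. Apply equation C.2 to $V^{\otimes p}$ and take $p$th roots. Letting $p\to\infty$ and then $\delta\to0$ proves the theorem. $\square$

**Proof of Corollary 2.** Each $V|_\sigma$ is a subspace of $U_j$. Lemma 2 and theorem 2 give $\dim V\le\kappa(V)\le M$, and lemma 2 then gives the probability bound.

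For the second assertion, abbreviate the unfoldings along $S_j$ by $W,X,Y$. Let $P^\perp$ be the Euclidean projection onto the orthogonal complement of $U_j$. The trace norm of a matrix is at least the sum of the trace norms of two blocks with disjoint rows and columns. Hence
$$\|[W;\lambda Y]\|_{\rm tr}\ge\lambda\|Y\|_{\rm tr}+\|P^\perp W\|_{\rm tr}.$$
Since the columns of $X$ lie in $U_j$, we have $XX^\top\preceq bYY^\top$ for some $b$. Therefore $\|[X;\lambda Y]\|_{\rm tr}\le\sqrt{\lambda^2+b}\,\|Y\|_{\rm tr}$.

Comparing a minimizer $\mathcal W$ with the feasible point $\mathcal X$ gives
$$\sum_j\gamma_j\|P_j^\perp(W-X)_{(S_j)}\|_{\rm tr}=O(1/\lambda).$$
When the sample determines $V$, the left-hand side is a norm of $\mathcal W-\mathcal X$ on the space of tensors vanishing on the sample. Thus $\mathcal W\to\mathcal X$. $\square$

## Appendix D: Approximate Sharing and Lower Bounds

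**Proof of Theorem 3.** Let $V_0$ be the span of the selected eigenvectors of $H$, and let $D=\dim V_0$. The other eigenvalues exceed $1/\log|\Omega|$, so
$$\operatorname{dist}(\mathcal X,V_0)^2\le\log|\Omega|\,\langle\mathcal X,H\mathcal X\rangle=\log|\Omega|\sum_jw_j\|\mathcal X-P_j\mathcal X\|^2.\tag{D.1}$$

We bound $D$, assuming $D>0$, by the quantum Shearer argument. Let $\rho$ be the projection onto $V_0$ divided by $D$, acting on $\bigotimes_kL^2(\mu_k)$. Let $h(S)$ be the von Neumann entropy of its marginal on $S$. Then $h\ge0$, $h(\emptyset)=0$, and $h([K])=\log D$.

Strong subadditivity states that $h$ is submodular (Lieb & Ruskai, 1973). Its extension $u\mapsto\int_0^\infty h(\{k:u_k>s\})\,ds$ to nonnegative vectors is therefore convex and positively homogeneous (Lovász, 1983). Evaluating it at $u=\sum_jw_j\mathbf 1_{S_j}\ge\mathbf 1$ gives $\log D\le\sum_jw_jh(S_j)$.

Put $\theta_j=\operatorname{tr}\rho(I-P_j)$. Deleting the off-diagonal blocks of a marginal with respect to $U_j\oplus U_j^\perp$ does not lower its entropy. Hence
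$$h(S_j)\le\log2+\log r_j+\theta_j\log|\Omega|.$$
Since $\sum_jw_j\theta_j=\operatorname{tr}\rho H\le1/\log|\Omega|$, we obtain
$$D\le e\prod_j(2r_j)^{w_j}.\tag{D.2}$$

For responses in $[-1,1]$, clipped least squares over a $D$-dimensional space $V_0$ has risk at most $c'D(1+\log m)/m+8\operatorname{dist}(\mathcal X,V_0)^2$, with $c'$ absolute (Györfi, Kohler, Krzyżak, & Walk, 2002, theorem 11.3). Equations D.1 and D.2 complete the proof. $\square$

**Proof of Theorem 4.** We adapt the product construction of Atserias et al. (2013). By linear programming duality, there are $y_k\ge0$ with $\sum_{k\in S_j}y_k\le\log r_j$ and $\sum_ky_k=\log M^*$. Put $t_k=\lfloor e^{y_k}\rfloor\ge e^{y_k}/2$, and divide mode $k$ into $t_k$ equal parts.

Let $U_j$ consist of the arrays that are constant on products of parts. Then $\dim U_j=\nu(U_j)=\prod_{k\in S_j}t_k\le r_j$. The join consists of the tensors that are constant on each of the $D$ resulting blocks. This proves part a.

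For part b, give the blocks independent random signs. Each block is unobserved with probability at least $1-m/D\ge1/2$. On an unobserved block, every estimator has expected 0–1 loss at least $1/2$.

For part c, give the blocks independent uniform values in $\{-\theta,\theta\}$, where $\theta^2=\min(1,D/m)/6$, and use responses in $\{-1,1\}$. The divergence between two data distributions that differ in the sign of one block is
$$\frac mD\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{3m\theta^2}D\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(u-\theta)^2+(u+\theta)^2\ge2\theta^2$ for all $u$, the average squared error on each block is at least $\theta^2/2$. $\square$
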